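# A short proof of the succinctness bounds for atoms of dependency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lück and Vilander proved that the dependence, independence, inclusion, exclusion and anonymity atoms need exponentially long formulas in the existential fragment of propositional team logic, but have polynomial definitions once Boolean negation is unrestricted. We give a shorter, self-contained proof, for both lax and strict splitting. All lower bounds, with their original constants, follow from one induction on formulas. The upper bounds for the atoms are built from two tests on teams. The argument also shortens the definition of conditional independence, and shows that the lower bounds for inclusion, independence and anonymity survive the addition of downward closed atoms.

## 1. Introduction

In team semantics a formula is evaluated on a set of assignments, so it can describe dependencies between variables. In propositional logic the usual atoms of dependency can all be eliminated, and the question is at what cost. Lück and Vilander [LV19] showed that the answer depends on Boolean negation. The cost is exponential in the *existential fragment*, where this negation occurs only in literals, and polynomial in the full logic.

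Their lower bounds rest on three separate arguments. A formula size game with a density invariant handles inclusion, independence, anonymity and cardinality. The *upper dimension* of Hella et al. [HLSV14], which goes back to Ciardelli [Cia09], handles dependence and exclusion under lax splitting. A theorem on locality, proved through normal forms and enlarged domains, transfers these last two bounds to strict splitting.

Dimension has since grown into a general theory, in which team properties are covered by intervals or convex families [HLV24, HHV25]. Another line of work bounds the number of assignments that a formula needs in order to be true. Galliani [Gal13, Gal16] did so for upward closed first-order dependencies. In a similar spirit, Hella and Stumpf [HS15] proved an exponential lower bound for inclusion in modal logic with a nonemptiness operator. Our lower bound proof combines these two ideas.

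| Property | Existential fragment | Its negation, existential fragment | Full logic |
|---|---|---|---|
| Dependence, exclusion | exp | poly | poly |
| Inclusion, independence, anonymity | exp | poly (lax) | poly |
| Parity | exp | exp | poly (strict) |

*Table 1. The classification of [LV19]. Unmarked entries hold with lax splitting, strict splitting, or both.*

**Contribution.** We prove all of Table 1, with bounds at least as strong as those of [LV19]. Section 2 fixes notation and records the routine exponential upper bounds.

In Section 3 one lemma replaces the game, the density invariant and the locality theorem. It places each satisfying team in an interval of satisfying teams whose bottom is small and whose top comes from a short list. Strict splitting is just one case of the induction. The lemma also answers a question from the conclusion of [LV19]: the lower bound for inclusion persists when dependence atoms are added.

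In Section 4 we keep the *pivot* idea of [LV19], but reduce the atoms to two tests on a single tuple. An extremal choice lets one pivot suffice for conditional independence, where [LV19] uses two, and saves a factor $n$. We also define the negation of anonymity existentially for arbitrary tuples; the existential formula in [LV19] covers one right-hand argument. For parity we use their recursion with a simpler inner test.

## 2. Preliminaries

A *team* is a set of assignments $s\colon\Phi\to\{0,1\}$, where $\Phi$ is a finite set of variables. The *positive literals* are $\top,\bot,p,\neg p$. Such a literal holds in a team if it is classically true under every member. The *negative literals* are the formulas ${\sim}l$ with $l$ a positive literal. The connectives are as follows.

- $\sim$, $\land$ and $\sqcup$ are Boolean negation, conjunction and disjunction of team properties.
- $T\models\varphi_1\lor\varphi_2$ (*lax splitting*) if $T=T_1\cup T_2$ for some $T_1\models\varphi_1$ and $T_2\models\varphi_2$.
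- $T\models\varphi_1\mathbin{\dot\lor}\varphi_2$ (*strict splitting*) if such $T_1,T_2$ can be chosen disjoint.

$\mathrm{PL}(\Sigma)$ is the closure of the literals under the connectives in $\Sigma$. The *existential fragment* is $\mathrm{PL}(\land,\sqcup,\lor,\dot\lor)$. The *length* $|\varphi|$ counts symbols, each variable being one symbol. The length of a tuple is the sum of the lengths of its entries.

The letters $\alpha,\beta,\gamma,\delta,\lambda$ denote *purely propositional* formulas, built from positive literals by $\land$ and $\lor$. By an immediate induction, such a formula holds in a team exactly if it is classically true under every member. We use $\neg\alpha$ and $\alpha\leftrightarrow\beta$ as the classical abbreviations, with negations pushed inwards. We write $s(\vec\alpha)$ for the tuple of truth values, and put
$$T(\vec\alpha)=\{s(\vec\alpha):s\in T\},\qquad T_\lambda=\{s\in T:s(\lambda)=1\},\qquad \pm\alpha=\{\alpha,\neg\alpha\}.$$

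Let $\vec\alpha,\vec\beta,\vec\gamma$ have $n,m,k$ entries, with $n=m$ for inclusion and exclusion. The atoms have the following meaning in a team $T$.

- **Dependence** ${=}(\vec\alpha;\vec\beta)$: members that agree on $\vec\alpha$ agree on $\vec\beta$.
- **Exclusion** $\vec\alpha\mid\vec\beta$: $T(\vec\alpha)\cap T(\vec\beta)=\emptyset$.
- **Inclusion** $\vec\alpha\subseteq\vec\beta$: $T(\vec\alpha)\subseteq T(\vec\beta)$.
- **Independence** $\vec\alpha\perp_{\vec\gamma}\vec\beta$: whenever $s,t\in T$ agree on $\vec\gamma$, some $u\in T$ agrees with $t$ on $\vec\gamma\vec\alpha$ and with $s$ on $\vec\beta$. An empty $\vec\gamma$ is omitted.
- **Anonymity** $\vec\alpha\mathrel\Upsilon\vec\beta$: for each $s\in T$, some $t\in T$ agrees with $s$ on $\vec\alpha$ but not on $\vec\beta$.

An empty tuple is always read as $(\top)$, which changes none of these meanings. We write $\vec\alpha_{<i}$ for $(\alpha_1,\dots,\alpha_{i-1})$. The formulas
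$$\mathsf E\alpha:=\top\lor({\sim}\bot\land\alpha),\qquad \mathrm{con}(\vec\alpha):=\bigwedge_i(\alpha_i\sqcup\neg\alpha_i)$$
say that some member satisfies $\alpha$, and that $\vec\alpha$ is constant.

A formula is *downward closed* if its truth passes to subteams. If one disjunct is downward closed, then $\lor$ and $\dot\lor$ are interchangeable, because the overlap can be removed from that side. We call such a disjunction *harmless*.

**Proposition 2.1.** *An atom whose arguments are $N$ variables, and either parity of teams over $N$ variables, can be defined in length $2^{O(N)}$ in both $\mathrm{PL}(\land,\sqcup,\lor)$ and $\mathrm{PL}(\land,\sqcup,\dot\lor)$.*

*Proof.* Let $\vec p$ list the variables. For $c\in\{0,1\}^N$, let $\delta_c$ be the conjunction of literals saying $\vec p=c$. Then $\mathsf E\delta_c$ expresses $c\in T(\vec p)$, and $\neg\delta_c$ expresses $c\notin T(\vec p)$.

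Each atom is defined by at most three quantifiers over $T(\vec p)$. Expanding them gives a $\{\land,\sqcup\}$-combination of $2^{O(N)}$ such statements. The parity of $|T|$ is the parity of $2^N$ membership bits, and recursive halving expresses it with $4^N$ such statements. All splittings used are harmless. ∎

## 3. Exponential lower bounds

We begin with the bounds to be proved, which are Theorems 3.4 and 3.10 of [LV19]. Let $[a]_r$ denote the remainder of $a$ modulo $r$. The modulus $1$ has to be excluded, since it gives the property $\top$.

**Theorem 3.1.** *Let $n,m\ge1$. An existential formula defining one of the following properties has at least the stated length. In (1) and (2), teams are over $n$ variables.*

1. *$|T|\equiv k\pmod r$, where $2\le r\le 2^n$ and $0\le k<r$: length $2^n-[2^n-k]_r$.*
2. *$|T|=k$, where $k\le2^n$: length $k$.*
3. *$p_1\cdots p_n\subseteq q_1\cdots q_n$: length $2^n$.*
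4. *$p_1\cdots p_n\perp q_1\cdots q_m$: length $2^{n+m}$.*
5. *$p_1\cdots p_n\mathrel\Upsilon q$: length $2^{n+1}$.*
6. *${=}(p_1\cdots p_n;q)$: length $2^n$.*
7. *$p_1\cdots p_n\mid q_1\cdots q_n$: length $2^n$.*

### 3.1. Intervals of satisfying teams

Fix a team $\Omega$. All teams in this section are subteams of $\Omega$. Let $[S,U]=\{X:S\subseteq X\subseteq U\}$. Let $\nu(\varphi)$ count the occurrences of negative literals in $\varphi$, and $b(\varphi)$ those of $\sqcup$.

**Lemma 3.2.** *For each existential formula $\varphi$ there is a set $\mathcal U$ of at most $2^{b(\varphi)}$ teams with the following property. Every $T\models\varphi$ lies in an interval $[S,U]$ of teams satisfying $\varphi$, with $|S|\le\nu(\varphi)$ and $U\in\mathcal U$.*

*Proof.* We use induction on $\varphi$. For a positive literal $l$, take $S=\emptyset$ and $\mathcal U=\{\Omega_l\}$. For ${\sim}l$, take $\mathcal U=\{\Omega\}$ and $S=\{s\}$, where $s\in T$ falsifies $l$.

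Now let $\varphi$ have immediate subformulas $\varphi_1,\varphi_2$, with sets $\mathcal U_1,\mathcal U_2$.

- **Case $\sqcup$.** Use the interval of a disjunct true in $T$. The set $\mathcal U=\mathcal U_1\cup\mathcal U_2$ has at most $2^{b(\varphi_1)}+2^{b(\varphi_2)}\le2^{b(\varphi)}$ members.

- **Case $\land$.** Intersect the two intervals $[S_i,U_i]$ around $T$. This gives $[S_1\cup S_2,\,U_1\cap U_2]$.

- **Cases $\lor$ and $\dot\lor$.** Let $(T_1,T_2)$ be a witnessing split, and let $[S_i,U_i]$ be the interval around $T_i$. Take $[S_1\cup S_2,\,U_1\cup U_2]$, which contains $T$. We must split each $X$ in this interval into teams $X_i\in[S_i,U_i]$. For $\lor$, take $X_i=X\cap U_i$. For $\dot\lor$, take
$$X_1=(X\cap U_1)\setminus S_2,\qquad X_2=X\setminus X_1=(X\setminus U_1)\cup S_2 .$$
Here $S_1\subseteq X_1$ because $S_1\cap S_2\subseteq T_1\cap T_2=\emptyset$, and $X_2\subseteq U_2$ because $X\subseteq U_1\cup U_2$.

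For $\land$, $\lor$ and $\dot\lor$, the bottom has at most $\nu(\varphi_1)+\nu(\varphi_2)=\nu(\varphi)$ members, and there are at most $|\mathcal U_1|\,|\mathcal U_2|\le2^{b(\varphi)}$ possible tops. ∎

### 3.2. Lower bounds via the endpoints

*Proof of Theorem 3.1.* Let $\varphi$ define the property. Let $\Omega$ consist of all assignments to the variables of the property, with any other variables of $\varphi$ set to $0$. Each end of the interval in Lemma 3.2 gives a bound.

**(a)** If $T\models\varphi$ but $T\setminus\{s\}\not\models\varphi$ for every $s\in T$, then $S=T$. Hence $\nu(\varphi)\ge|T|$.

**(b)** If $T$ is a maximal satisfying team, then $U=T$. Hence there are at most $2^{b(\varphi)}$ such teams.

We apply these to the same teams as [LV19], writing assignments as pairs of values of $\vec p$ and $\vec q$. Items (1)–(5) follow from (a).

For (1) and (2), take any team whose size is the claimed bound. It has the property, and a team with one member fewer does not.

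For (3), identify $\{0,1\}^n$ with $\mathbb Z/2^n\mathbb Z$ and take all pairs $(a,a+1)$. After $(a,a+1)$ is deleted, $a+1$ is still a value of $\vec p$ but no longer one of $\vec q$.

For (4) and (5), take $\Omega$, which satisfies the atom, and delete any pair $(a,c)$. In (4), the values $a$ and $c$ still occur, but not together. In (5), only one assignment with $\vec p=a$ remains.

Items (6) and (7) follow from (b). The graph of each function $\{0,1\}^n\to\{0,1\}$ is a maximal team for (6). There are $2^{2^n}$ of these, so $b(\varphi)\ge2^n$.

For (7), take the teams $A\times A^{c}$ with $\emptyset\ne A\subsetneq\{0,1\}^n$. Each is maximal, since a further pair would bring a $\vec p$-value in $A^c$ or a $\vec q$-value in $A$. There are $2^{2^n}-2\ge2^{2^n-1}$ of them, so $|\varphi|\ge b(\varphi)+1\ge2^n$. ∎

**Corollary 3.3.** *Bounds (1)–(5) hold already for the number of occurrences of negative literals. They remain true if arbitrary downward closed atoms, such as dependence and exclusion, are added unnegated to the existential fragment.*

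*Proof.* Argument (a) does not use the size of $\mathcal U$. Drop that bound from Lemma 3.2, and use the interval $[\emptyset,T]$ for a new atom. ∎

## 4. Polynomial upper bounds

### 4.1. The atoms of dependency

The next theorem includes Theorems 4.1 and 4.9 of [LV19].

**Theorem 4.1.** *For tuples of purely propositional formulas, the negations of the atoms have $\mathrm{PL}(\land,\sqcup,\lor)$-definitions of the following lengths:*

- *$O(|\vec\alpha\vec\beta|)$ for dependence;*
- *$O(n|\vec\alpha\vec\beta|)$ for exclusion, inclusion and anonymity;*
- *$O((n+m+k)|\vec\alpha\vec\beta\vec\gamma|)$ for conditional independence;*
- *$O(n|\beta|+|\vec\alpha|)$ for anonymity with one right-hand argument $\beta$.*

*For dependence and exclusion, $\dot\lor$ may replace $\lor$.*

*The atoms themselves have definitions of the same lengths in both $\mathrm{PL}(\sim,\land,\lor)$ and $\mathrm{PL}(\sim,\land,\dot\lor)$. In these two logics, $\vec\alpha\mathrel\Upsilon\vec\beta$ also has a definition of length $O(n|\vec\beta|+m|\vec\alpha|)$. All these formulas are computable in logarithmic space.*

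We first construct the negations. Directly from the semantics,
$$T\models\lambda\lor\varphi\iff X\models\varphi\ \text{ for some $X$ with }T_{\neg\lambda}\subseteq X\subseteq T.\tag{$*$}$$
So we can shrink $T_\lambda$ to one assignment, the *pivot*, while keeping all of $T_{\neg\lambda}$. For $\vec\delta=(\delta_1,\dots,\delta_d)$, the two tests are
$$D(\vec\delta;\vec\beta):=\top\lor\Big(\mathrm{con}(\vec\delta)\land\bigsqcup_j(\mathsf E\beta_j\land\mathsf E\neg\beta_j)\Big),$$
$$P(\vec\delta;\lambda):=\big(\neg\lambda\lor\mathrm{con}(\vec\delta)\big)\land\bigvee_{i=1}^d\big(\mathsf E\lambda\land\mathrm{con}(\delta_i\leftrightarrow\lambda)\big).$$
Their lengths are $O(|\vec\delta\vec\beta|)$ and $O(|\vec\delta|+d|\lambda|)$.

The formula $D$ asks for a subteam on which $\vec\delta$ is constant and $\vec\beta$ is not. It is thus the well-known definition of ${\sim}{=}(\vec\delta;\vec\beta)$ (see [HKVV18]), and this settles the dependence atom. In particular, $D(\vec\delta;\lambda)$ holds in $X$ exactly if $X_\lambda(\vec\delta)$ meets $X_{\neg\lambda}(\vec\delta)$. The formula $P$ is a variant of $\theta^{\neq}$ in [LV19].

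**Lemma 4.2.** *$X\models P(\vec\delta;\lambda)$ if and only if $X_\lambda(\vec\delta)=\{c\}$ for some $c\notin X_{\neg\lambda}(\vec\delta)$.*

*Proof.* The first conjunct says that $\vec\delta$ is constant on $X_\lambda$, and the second implies $X_\lambda\neq\emptyset$. So we may assume $X_\lambda(\vec\delta)=\{c\}$.

A subteam then satisfies the $i$-th disjunct exactly if it meets $X_\lambda$ and all its members $t\in X_{\neg\lambda}$ have $t(\delta_i)\ne c_i$. We may put $X_\lambda$ into every part. Hence such subteams can cover $X$ exactly if $t(\vec\delta)\neq c$ for each $t\in X_{\neg\lambda}$. ∎

#### Exclusion and inclusion atoms

Define $\vec\delta^\lambda$ by $\delta^\lambda_j:=(\lambda\land\alpha_j)\lor(\neg\lambda\land\beta_j)$. This tuple equals $\vec\alpha$ on $T_\lambda$ and $\vec\beta$ on $T_{\neg\lambda}$.

**Lemma 4.3.**
$${\sim}(\vec\alpha\mid\vec\beta)\ \equiv\ \mathsf E\Big(\bigwedge_j(\alpha_j\leftrightarrow\beta_j)\Big)\sqcup\bigsqcup_{i\le n,\ \lambda\in\pm\beta_i}D(\vec\delta^\lambda;\lambda),$$
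$${\sim}(\vec\alpha\subseteq\vec\beta)\ \equiv\bigsqcup_{i\le n,\ \lambda\in\pm\beta_i}\Big(\lambda\lor\big(P(\vec\delta^\lambda;\lambda)\land\mathsf E(\lambda\land\neg(\alpha_i\leftrightarrow\beta_i))\big)\Big).$$

*Proof.* Exclusion fails exactly if $s(\vec\alpha)=t(\vec\beta)$ for some $s,t\in T$, and each disjunct provides such a pair. Conversely, take such a pair. If $s(\vec\beta)=t(\vec\beta)$, then $s$ witnesses the first disjunct. Otherwise some $\lambda\in\pm\beta_i$ is true at $s$ and false at $t$, and $D(\vec\delta^\lambda;\lambda)$ holds.

Suppose inclusion fails, say $s(\vec\alpha)\notin T(\vec\beta)$ with $s\in T$. Then $s(\alpha_i)\ne s(\beta_i)$ for some $i$. Choose $\lambda\in\pm\beta_i$ true at $s$, and take $X=\{s\}\cup T_{\neg\lambda}$ in $(*)$.

Conversely, a true disjunct gives $s\in T_\lambda$ with $s(\alpha_i)\ne s(\beta_i)$ and $s(\vec\alpha)\notin T_{\neg\lambda}(\vec\beta)$. Every $t\in T_\lambda$ has $t(\beta_i)=s(\beta_i)\ne s(\alpha_i)$, so $s(\vec\alpha)\notin T_\lambda(\vec\beta)$ as well. ∎

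#### Independence atom

We look at one coordinate of $\vec\alpha$ at a time, as in the familiar chain rule for conditional independence (cf. [Daw79]).

**Lemma 4.4.**
$${\sim}(\vec\alpha\perp_{\vec\gamma}\vec\beta)\ \equiv\bigsqcup_{i\le n,\ \lambda\in\pm\alpha_i}\Big(\lambda\lor\big(D(\vec\gamma\vec\alpha_{<i};\lambda)\land P(\vec\gamma\vec\alpha_{<i}\vec\beta;\lambda)\big)\Big).$$

*Proof.* By $(*)$ and Lemma 4.2, the disjunct for $i,\lambda$ says the following: some $s\in T_\lambda$ and $t\in T_{\neg\lambda}$ agree on $\vec\gamma\vec\alpha_{<i}$, but no $u\in T_{\neg\lambda}$ agrees with $s$ on $\vec\gamma\vec\alpha_{<i}\vec\beta$. Such a pair $(s,t)$ violates independence, since the assignment demanded by the atom would be such a $u$.

Conversely, choose a violating pair $(s,t)$ for which $s(\vec\alpha)$ and $t(\vec\alpha)$ have the longest common prefix. These tuples differ, as otherwise $s$ itself would be the demanded assignment. Let $i$ be the first position where they differ, and let $\lambda\in\pm\alpha_i$ be true at $s$. If some $u\in T_{\neg\lambda}$ agreed with $s$ on $\vec\gamma\vec\alpha_{<i}\vec\beta$, then $(u,t)$ would be a violating pair with a longer common prefix. So the disjunct for $i,\lambda$ holds. ∎

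#### Anonymity atom

The atom $\vec\alpha\mathrel\Upsilon\beta$ fails exactly if some value of $\vec\alpha$ occurs with just one value of $\beta$. By $(*)$ and Lemma 4.2,
$${\sim}(\vec\alpha\mathrel\Upsilon\beta)\ \equiv\bigsqcup_{\lambda\in\pm\beta}\big(\lambda\lor P(\vec\alpha;\lambda)\big).$$
This case suffices for the theorems of [LV19]. The next lemma extends the entry in Table 1 to several right-hand arguments.

**Lemma 4.5.** *${\sim}(\vec\alpha\mathrel\Upsilon\vec\beta)$ is equivalent to*
$$\big({\sim}\bot\land\mathrm{con}(\vec\beta)\big)\sqcup\bigsqcup_{i\le n,\ \lambda\in\pm\alpha_i}\Big(\lambda\lor\Big(D(\vec\alpha_{<i};\lambda)\land\big[(\neg\lambda\land\mathrm{con}(\vec\beta))\lor P(\vec\alpha_{<i};\lambda)\big]\Big)\Big).$$

*Proof.* For $s\in T$ and $0\le i\le n$, let $C_i(s)$ be the set of members of $T$ that agree with $s$ on $\alpha_1,\dots,\alpha_i$. These sets decrease with $i$, so the atom fails exactly if $\vec\beta$ is constant on some $C_i(s)$. The first disjunct expresses this for $i=0$.

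Suppose $\vec\beta$ is constant on $C_i(s)$, where $i$ is least and $i\ge1$. Then there is some $r\in C_{i-1}(s)\setminus C_i(s)$. Choose $\lambda\in\pm\alpha_i$ true at $r$, and take $X=\{r\}\cup T_{\neg\lambda}$ in $(*)$. The pair $r,s$ witnesses $D$. The members of $T_{\neg\lambda}$ that agree with $r$ on $\vec\alpha_{<i}$ form exactly $C_i(s)$. Hence the split $(C_i(s),X\setminus C_i(s))$ witnesses the square bracket.

Conversely, let $X$ witness the disjunct for $i,\lambda$ as in $(*)$, with split $(Y,Z)$ for the square bracket. By $D$, some $r\in X_\lambda$ and $s\in X_{\neg\lambda}$ agree on $\vec\alpha_{<i}$. Since $Y\models\neg\lambda$, we have $r\in Z$. By Lemma 4.2, $Z$ is then disjoint from $C_i(s)$. As $C_i(s)\subseteq T_{\neg\lambda}\subseteq X$, we get $C_i(s)\subseteq Y$, so $\vec\beta$ is constant on $C_i(s)$. ∎

*Proof of Theorem 4.1.* The bounds for dependence and for $\vec\alpha\mathrel\Upsilon\beta$ are those for $D$ and $P$. A disjunct with index $i$ has length

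- $O(|\vec\alpha\vec\beta|+n|\beta_i|)$ in Lemma 4.3,
- $O(|\vec\alpha\vec\beta\vec\gamma|+(n+m+k)|\alpha_i|)$ in Lemma 4.4,
- $O(|\vec\alpha\vec\beta|+n|\alpha_i|)$ in Lemma 4.5.

Summing over $i\le n$ gives the other bounds for the negations. Every splitting is harmless except the $d$-fold one in $P$, and the formulas for dependence and exclusion do not use $P$.

To define the atoms themselves, prefix $\sim$ and eliminate $\sqcup$ by De Morgan's law. For the strict version, first replace $P(\vec\delta;\lambda)$ by
$$\mathsf E\lambda\land\big(\neg\lambda\lor\mathrm{con}(\vec\delta)\big)\land{\sim}D(\vec\delta;\lambda).$$
This is equivalent by Lemma 4.2 and has only harmless splittings. These changes cost at most a constant factor.

The remaining bound comes from Rönnholm's equivalence [Rön18]
$$\vec\alpha\mathrel\Upsilon\vec\beta\ \equiv\ \bigvee_{j\le m}\vec\alpha\mathrel\Upsilon\beta_j,$$
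which also holds with $\dot\lor$ [LV19]. For the direction from left to right, group the team by the value of $\vec\alpha$, and put each group into one part $j$ such that $\beta_j$ is not constant on the group. This split is strict. Conversely, each assignment finds the required partner within a part containing it.

Finally, every formula is a fixed pattern with a bounded number of nested index loops, filled with arguments or their duals. It can therefore be printed using a constant number of counters and pointers into the input. ∎

### 4.2. Parity

By Theorem 3.1(1), both parities need exponential length in the existential fragment. The last entry of Table 1 is the following.

**Theorem 4.6.** *Odd cardinality of teams over $p_1,\dots,p_n$ has a $\mathrm{PL}(\sim,\land,\dot\lor)$-definition of length $O(n^2)$.*

*Proof.* The formula $\mathbf 1:={\sim}\bot\land\mathrm{con}(p_1,\dots,p_n)$ defines the singletons. Put $\varphi_0:=\mathbf 1$ and
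$$\psi_i:=\big(\mathrm{con}(p_i)\land{\sim}\varphi_{i-1}\big)\mathbin{\dot\lor}\bigsqcup_{\lambda\in\pm p_i}\big(\neg\lambda\mathbin{\dot\lor}(\lambda\land\mathbf 1)\big),\qquad\varphi_i:=\mathbf 1\mathbin{\dot\lor}{\sim}\psi_i .$$
We show that $\varphi_i$ defines odd cardinality among the teams on which $p_{i+1},\dots,p_n$ are constant. For $i=0$ these teams have at most one member, and the claim is clear.

For $i\ge1$, call $T_{p_i}$ and $T_{\neg p_i}$ the *halves* of such a team $T$. By induction, $\psi_i$ says that an even number of members can be deleted from one half so that some half is left a singleton. This is possible exactly if some half is odd. So $\varphi_i$ says that deleting one member can leave both halves even, which is possible exactly if $|T|$ is odd.

Each level contains the previous one once and adds $O(n)$ symbols, also after $\sqcup$ is eliminated. Hence $\varphi_n$ has length $O(n^2)$. ∎

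## 5. Conclusion

Two counts explain the lower bounds. Each negative literal makes at most one assignment indispensable, and each Boolean disjunction doubles the bound on the number of maximal teams. Neither count depends on whether splits are lax or strict. For the upper bounds, the failure of each atom is detected by comparing the values of a tuple on the two sides of one propositional formula.

Corollary 3.3 settles one case of the relative succinctness of the atoms. We have not determined whether the negations of inclusion, independence and anonymity have polynomial existential definitions when only strict splitting is available.
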